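# Stabilizing Multi-Arm Thompson Sampling with a Null Hypothesis for Every Tie for First Place

Claude

*Autonomous unpublished manuscript*

## Abstract

Null hypothesis Bayesian response-adaptive randomization modifies Thompson sampling by giving prior probability to the hypothesis that all treatments are equally effective. With three or more groups, however, some treatments can tie for first place while others are worse. We determine which of these ties the prior must include. We assume a fixed number of groups, a normal model with known variance, regular prior densities, and positive prior probability for each group being the unique best. The group sample sizes are then asymptotically deterministic at every parameter value if and only if every possible tie for first place has positive prior probability. A single global null hypothesis therefore suffices only with two groups. When all ties are included, the sample sizes follow an explicit formula based on the greatest convex minorant of sums of squares of the ordered means. The formula holds uniformly over bounded means, and ordinary Wald intervals have uniformly correct asymptotic coverage. A prior with one tuning parameter includes all ties, needs only one-dimensional integration, and attains the Lai–Robbins bound on the expected number of patients given inferior treatments.

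## 1 Introduction

Response-adaptive randomization (RAR) uses the outcomes of earlier patients to favor promising treatments. Under Thompson sampling (Thompson, 1933), a treatment is assigned with the posterior probability that it is the best. When the leading treatments are similar, their sample sizes remain highly variable even in large trials (Kalvit and Zeevi, 2021; Han, 2026). This can produce large imbalances in the wrong direction (Thall et al., 2015). It also violates *stability*, the requirement that sample sizes be asymptotically deterministic, which is the usual justification for Wald inference after adaptive sampling (Lai and Wei, 1982).

Several remedies are known. Upper confidence bound rules are stable, but do not randomize (Kalvit and Zeevi, 2021; Han et al., 2024). Halder et al. (2025) stabilized Thompson sampling by inflating the posterior variance. Yan and Zhong (2026) extended this to any number of tied groups and also analyzed a bonus on the posterior mean. Their stability theorems concern fixed means, and their tuning constants grow with the planned trial size. Inferior groups then receive more patients than the benchmark of Lai and Robbins (1985) by a factor that diverges, although arbitrarily slowly.

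Pawel and Held (2025) instead changed the prior. They added the null hypothesis that all groups have the same mean, and studied convergence to equal randomization when it is true. But one clearly inferior group is enough to refute this hypothesis, even if the two best groups are tied. This leads to the question of which null hypotheses are needed to stabilize Thompson sampling.

We answer this question for the normal model with regular priors. One null hypothesis is needed for every set of groups that could tie for first place, and these suffice. Ties among inferior groups can be ignored. The resulting design is exact posterior sampling and does not use the trial size. At fixed means, its sample sizes for inferior groups have the Lai–Robbins constant.

The design is also stable uniformly over bounded means. This is not automatic, because the posterior selects models consistently and inference after such selection is typically nonuniform (Leeb and Pötscher, 2005). With several groups, the competing hypotheses also determine which data are collected next. The main step of our proof shows that this feedback has only one limiting trajectory.

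Section 2 introduces the design. Section 3 characterizes stability and gives the sample sizes, and Section 4 considers patient benefit. Section 5 discusses limitations. The appendices contain the proofs.

## 2 Bayesian RAR with tie hypotheses

Consider $K$ treatments and a control, so that there are $k=K+1\ge2$ groups with means $\theta=(\theta_1,\dots,\theta_k)$. The control has no special role. For each nonempty $S\subseteq\{1,\dots,k\}$, define

$$H_S:\ \text{the groups with the largest mean are exactly those in } S.$$

The first $k$ patients are assigned one to each group. Given the data $y$, each later patient is assigned to group $i$ with probability

$$\pi_i=\sum_{S\ni i}\frac{\Pr(H_S\mid y)}{|S|}.\tag{1}$$

This is Thompson sampling with ties broken at random, a convention also discussed by Guo et al. (2025). Priors on patterns of equal means are familiar from multiple comparisons (Gopalan and Berry, 1998).

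Posterior probabilities are computed from a normal likelihood with known variance, scaled to one. Write $p_S=\Pr(H_S)$. Under $H_S$, the free parameters are the common top level $m$ and the means $\theta_l<m$ for $l\notin S$. Let $g_S$ be their prior density. Throughout, we assume that the prior is *regular*:

- Each $g_S$ is bounded, and is bounded away from zero on bounded subsets of $H_S$.
- Each group can be the unique best, that is, $p_{\{i\}}>0$.

The densities need not be integrable, so the overall level may have a flat prior. With $\Pr(H_0)<1$, the normal model of Pawel and Held (2025) for mean differences is regular. In it, $p_S>0$ only for singletons and for the set of all groups.

### 2.1 A prior with one tuning parameter

There are $2^k-k-1$ ties, but they need not be enumerated. Draw $k$ independent values from a normal density $f$ with distribution function $F$. Then raise each nonmaximal value to the maximum, independently with probability $q$. This gives

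$$p_S=\frac{|S|}{k}\,q^{|S|-1}(1-q)^{k-|S|}.$$

Given the final means, the group that held the original maximum is uniform on $S$. Hence (1) is the posterior probability that this group is $i$. Writing $L_i$ for the likelihood from group $i$,

$$\pi_i\propto\int f(m)L_i(m)\prod_{l\ne i}\Big\{qF(m)L_l(m)+(1-q)\int_{-\infty}^m f(v)L_l(v)\,dv\Big\}\,dm.\tag{2}$$

The inner integrals have closed forms in terms of the normal distribution function. The choice $q=0$ gives ordinary Thompson sampling, and $q=1$ gives equal randomization. For $0<q<1$, the prior is regular and includes every tie.

## 3 Asymptotic sample sizes

Let $N_i(n)$ be the size of group $i$ after $n$ patients. The design is *stable* if there are deterministic $n_i^*\to\infty$ such that $N_i(n)/n_i^*\to1$ in probability for every $i$. The $n_i^*$ may depend on the outcome distributions. The design is *uniformly stable* over a class of distributions if both limits hold uniformly over that class.

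**Theorem 1.** *For a regular prior and normal outcomes with variance one, the following are equivalent.*

1. *$p_S>0$ for every nonempty $S$.*
2. *The design is stable at every $\theta$.*
3. *The design is uniformly stable over every bounded set of $\theta$.*
4. *For each $\epsilon>0$, the probability that some group receives at least $\epsilon n$ more patients than a strictly better group tends to zero, uniformly over every bounded set of $\theta$.*

Theorem 1 follows from the two more detailed theorems below, in which the normal likelihood need only be a working model. Write the $s$th outcome in group $i$ as $\theta_i+e_{is}$. The errors are independent, have mean zero, and are identically distributed within groups. Let $\mathcal P_M$ be the class with

$$|\theta_i|\le M,\qquad \operatorname{Var}(e_{i1})\ge1/M,\qquad \mathrm E\,e_{i1}^4\le M\qquad\text{for all }i.$$

This covers, for example, binary outcomes with success probabilities bounded away from zero and one.

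### 3.1 Priors that include every tie

Label the groups so that $\theta_1\ge\dots\ge\theta_k$, and put $\Delta_j=\theta_1-\theta_j$. Let

$$V_j=\sum_{i\le j}(\theta_i-\bar\theta_j)^2,\qquad \bar\theta_j=\frac1j\sum_{i\le j}\theta_i.$$

Let $\tilde V$ be the greatest convex minorant of $V_1,\dots,V_k$. Its slopes are $d_1=0$ and $d_j=\tilde V_j-\tilde V_{j-1}$ for $j\ge2$. They can be computed by pooling adjacent violators (Barlow et al., 1972). Define

$$\nu_j=\frac{\max\{1,\log(1/d_j)\}}{d_j},\qquad b_j=\max\Big\{\nu_j,\ \frac{2\log(n\Delta_j)}{\Delta_j^2}\Big\},\qquad n_j^*=\min(b_j,u),\tag{3}$$

where $\nu_j=b_j=\infty$ if $\Delta_j=0$, and $u$ is chosen so that $\sum_jn_j^*=n$.

**Theorem 2.** *Suppose that the prior is regular and all $p_S>0$. For every $M$ and $\epsilon>0$,*

$$\sup_{\mathcal P_M}\Pr\Big\{\max_j\Big|\frac{N_j(n)}{n_j^*}-1\Big|>\epsilon\Big\}\to0,$$

*and $\min_jn_j^*\to\infty$ uniformly over $\mathcal P_M$.*

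The formula describes two stages. When the gaps are small, the design first randomizes equally and then drops blocks of groups from the bottom of the ranking. Each linear piece of $\tilde V$ is one block, and group $j$ is dropped after about $\nu_j$ patients. A dropped group is later revisited only often enough to meet the second term in $b_j$. Neither stage depends on the prior to first order.

For fixed $\theta$, the best groups receive asymptotically equal shares, and an inferior group receives about $2\log n/\Delta_j^2$ patients. For small gaps, inferior groups affect each other. Take $\Delta=n^{-2/5}$. With means $(0,-\Delta,-2\Delta)$, the second group receives asymptotically $1.6\,n^{4/5}\log n$ patients. With means $(0,-\Delta,-\Delta)$, it receives $2.4\,n^{4/5}\log n$, although its own gap is unchanged.

Let $\hat\theta_i$ and $s_i^2$ be the usual sample mean and variance in group $i$.

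**Corollary.** *Under the assumptions of Theorem 2,*

$$\frac{\sum_i\alpha_i(\hat\theta_i-\theta_i)}{\{\sum_i\alpha_i^2s_i^2/N_i(n)\}^{1/2}}$$

*converges in distribution to $\mathrm N(0,1)$, uniformly over $\mathcal P_M$ and over deterministic vectors $\alpha\ne0$.*

In particular, the usual interval for each treatment–control difference needs no asymptotic correction.

### 3.2 Priors that omit a tie

**Theorem 3.** *Suppose that the prior is regular, and let $R$ be minimal under inclusion among the nonempty sets with $p_R=0$. Fix a distribution in some $\mathcal P_M$ whose best groups are exactly those in $R$ and whose other means are distinct. Then $\sum_{i\in R}N_i(n)/n\to1$ in probability, but*

$$\liminf_{n\to\infty}\Pr\{N_j(n)\le\epsilon n\}>0\qquad\text{for every }j\in R\text{ and }\epsilon>0.$$

With a single global null hypothesis and $k\ge3$, every pair is such a set $R$. Either of two tied best treatments then receives over 99% of the patients with probability bounded away from zero. This holds however close the fixed value $\Pr(H_0)<1$ is to one.

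## 4 Patient benefit

Consider normal outcomes with variance one, and a design whose expected loss is $o(n^a)$ for every $a>0$ and every $\theta$. Lai and Robbins (1985) showed that any such design has $\liminf \mathrm E N_j(n)/\log n\ge2/\Delta_j^2$ for each inferior group.

Write $\Lambda_n=\sum_j\Delta_jN_j(n)$ for the loss relative to always using a best treatment. By Theorem 2, it is uniformly equivalent in probability to $\Lambda_n^*=\sum_j\Delta_jn_j^*$.

**Theorem 4.**

*(a) For the prior of Section 2.1 with $0<q<1$, normal outcomes with variance one, and fixed $\theta$, each inferior group satisfies $\mathrm E N_j(n)\sim2\log n/\Delta_j^2$.*

*(b) For every $M>0$,*

$$\sup_{\theta\in[-M,M]^k}\Lambda_n^*\sim K\sqrt{n\log n}.$$

*This value is attained asymptotically when one mean exceeds $K$ equal means by $k\sqrt{\log n/n}$.*

Stability thus has no first-order cost at fixed means. Its cost appears at small gaps, where several equal inferior groups support the global null hypothesis and delay recognition of the best group.

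## 5 Discussion

Among regular priors, the null hypotheses needed for stability are exactly the ties for first place. The idea of Pawel and Held (2025) therefore extends to any fixed number of groups once these are added. Formula (2) does so with a single tuning parameter.

The results are asymptotic, and convergence may be slow because the evidence thresholds grow only logarithmically. Although $q$ disappears from (3), it will matter in a trial of realistic size and should be chosen by simulation. We have not treated the exact binomial likelihood, estimated variances within the randomization rule, or a growing number of groups. Theorem 3 establishes instability but does not quantify the resulting coverage error.

## Appendix A: Approximating the posterior probabilities

Groups are labeled in decreasing order of their means, and $[j]=\{1,\dots,j\}$. Positive constants $c,C$ may change from line to line and do not depend on the trial size.

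We regard the table of all errors $e_{is}$ as drawn in advance. Each allocation draws a set $S$ from the posterior and then a uniform member of $S$. Conditional on the table and on earlier draws, the allocation probabilities are still (1). We use two consequences.

- Up to time $T$, counts differ from the sums of their conditional probabilities by $O_P(\sqrt T)$, uniformly in time.
- The expected number of times at which $N_i=s$ and $\pi_i\ge p$ is at most $1/p$. We call this the *waiting-time bound*.

Doob's inequality and the fourth moment bound give

$$\Pr\Big\{\max_{s\le s'}\Big(\sum_{l\le s}e_{il}\Big)^2>xs'\Big\}\le\frac{3M}{x^2}.\tag{4}$$

At a given time, put $\|v\|^2=\sum_iN_iv_i^2$. The probability $\Pr(H_S\mid y)$ is proportional to

$$W_S=p_S\prod_i\sqrt{N_i}\int_{H_S}g_S(v)\,e^{-\|v-\hat\theta\|^2/2}\,dv.$$

For a reference vector $\vartheta$, its squared distance to the closure of $H_S$ is

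$$D_S^2=\min_m\Big\{\sum_{i\in S}N_i(\vartheta_i-m)^2+\sum_{l\notin S}N_l(\vartheta_l-m)_+^2\Big\}.\tag{5}$$

The minimizing $m$ lies in $[\min\vartheta,\max\vartheta]$. Also put

$$O_S=\sum_{i\in S}\log N_i-\max_{i\in S}\log N_i.$$

**Lemma 1.** *Let $p_S>0$ and $\zeta=\|\hat\theta-\vartheta\|$. Then*

$$c\,e^{-(D_S+\zeta+\sqrt k)^2/2}\le W_Se^{-O_S/2}\le C\,e^{-(D_S-\zeta)_+^2/2}.$$

*The upper bound holds for all $\vartheta$. The lower bound holds uniformly for $\vartheta$ in a bounded set.*

*Proof.* Put $N_S=\sum_{i\in S}N_i$. Then $(\prod_{i\in S}N_i/N_S)^{1/2}$ is within a factor $\sqrt k$ of $e^{O_S/2}$.

Let $\hat v$ be the projection of $\hat\theta$ onto the closure of $H_S$, which is convex. For $v\in H_S$,

$$\|v-\hat\theta\|^2\ge\|v-\hat v\|^2+(D_S-\zeta)_+^2.$$

Bounding $g_S$ and integrating over all values of the free coordinates gives the upper bound.

For the lower bound, start at the projection of $\vartheta$. Increase its top level by an amount in $(0,N_S^{-1/2})$, and decrease each coordinate $l\notin S$ by an amount in $(0,N_l^{-1/2})$. This box lies in a fixed bounded subset of $H_S$ and within distance $\sqrt k$ of the projection. Integrating over it gives the bound. ∎

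Unless stated otherwise, take $\vartheta=\theta$. Define a criterion of the type introduced by Schwarz (1978), together with its excess over the minimum:

$$B_S=D_S^2-O_S,\qquad B_*=\min_{S:\,p_S>0}B_S,\qquad X_S=B_S-B_*.$$

Note that $B_*\le B_{\{1\}}=0$. Put $\omega_T=(\log T)^{-1/7}$.

**Lemma 2.** *With probability tending to one uniformly over $\mathcal P_M$, the following hold at all times $k\le t\le T$ and for all $S$ with $p_S>0$:*

$$\Pr(H_S\mid y)\le T^{\omega_T}\max(e^{-X_S/2},T^{-2}),$$

$$\Pr(H_S\mid y)\ge T^{-\omega_T}e^{-X_S/2}\quad\text{if }X_S\le4\log T.$$

*Proof.* Apply (4) on dyadic blocks. Outside an event of probability $O\{(\log T)^{-1/3}\}$, we have $\zeta\le(\log T)^{1/3}$ throughout. Also $0\le O_S\le k\log T$.

If $D_S^2\le(k+4)\log T$, Lemma 1 gives $\log W_S=-B_S/2+O\{(\log T)^{5/6}\}$. This covers every $S$ with $X_S\le4\log T$. For the remaining sets it gives $\log W_S\le-2\log T+O\{(\log T)^{5/6}\}$. Normalizing the weights and using $B_*\le0$ proves both statements. ∎

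We need two further inequalities. First, adding $i\notin S$ to $S$ at the minimizing level $m\le\theta_1$ increases (5) by $N_i(m-\theta_i)_+^2$. Therefore

$$B_{S\cup\{i\}}\le B_S+N_i\Delta_i^2-\log\min\big(N_i,\max_{l\in S}N_l\big).\tag{6}$$

Second, if $j\in S$, then $v_j\ge v_i$ on $H_S$. For any reference vector with $\vartheta_i>\vartheta_j$, it follows that

$$D_S^2\ge\tfrac12\min(N_i,N_j)(\vartheta_i-\vartheta_j)^2.\tag{7}$$

## Appendix B: Limiting allocation proportions

This appendix proves the following result by the method of fluid limits (see Dai, 1995).

**Proposition.** *Suppose that all $p_S>0$, and let $u_T$ solve $\sum_j\min(\nu_j,u_T)=T$. Then, uniformly over $\mathcal P_M$,*

$$N_j(T)=\min(\nu_j,u_T)+o_P(T).$$

### B.1 The deterministic problem

Call $a$ a *contact point* if $\tilde V_a=V_a$. The endpoints and all points where the slope changes are contact points. The slopes satisfy

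$$\Delta_j^2/(2k)\le d_j\le\Delta_j^2.\tag{8}$$

To see this, take consecutive contact points $a<j\le a'$. Then $d_j\le V_{a+1}-V_a\le\Delta_{a+1}^2\le\Delta_j^2$. By convexity, $d_j\ge V_{a'}/(a'-1)\ge\Delta_j^2/(2k)$.

Now fix $0=x_1\ge\dots\ge x_r$. For the rest of this subsection, $V_j$ denotes the sums of squares of $x$, and $\delta_j$ denotes the slopes of their minorant. For $w\in[0,\infty)^r$ and nonempty $S\subseteq[r]$, put

$$J_S(w)=1-|S|+\min_m\Big\{\sum_{i\in S}w_i(x_i-m)^2+\sum_{i\in[r]\setminus S}w_i(x_i-m)_+^2\Big\}.$$

This function is continuous and nondecreasing in $w$. For $u\ge0$, let

$$w_i^u=\min(u,1/\delta_i),\qquad a(u)=\#\{i:u\delta_i<1\}.$$

**Lemma 3.** *Every minimizer of $S\mapsto J_S(w^u)$ contains $[a(u)]$. If $u$ is not one of the numbers $1/\delta_i$, then $[a(u)]$ is the only minimizer.*

*Proof.* The case $u=0$ is immediate. Let $u>0$ and $a=a(u)$. Since $a$ is a contact point,

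$$J_{[a]}(w^u)=1-a+uV_a=1-\sum_{i\le a}(1-u\delta_i).$$

We first compare initial segments. For any $j$ and $m$,

$$\sum_{i\le j}w_i^u(x_i-m)^2=\int_0^u\sum_{i\le j\wedge a(v)}(x_i-m)^2\,dv\ \ge\ \int_0^u\sum_{i\le j\wedge a(v)}\delta_i\,dv=\sum_{i\le j}\min(u\delta_i,1).$$

Thus $J_{[j]}(w^u)\ge1-\sum_{i\le j}(1-u\delta_i)_+$. This bound exceeds $J_{[a]}(w^u)$ for $j<a$ and equals it for $j\ge a$.

Suppose that $j>a$ and $u\notin\{1/\delta_i\}$. Then $a(v)=r$ near zero and $a(v)=a$ just below $u$. Equality would force $m=\bar x_j=\bar x_a$, and hence $x_1=\dots=x_j$. By (8), this contradicts $\delta_j>0$. Both claims therefore hold among initial segments.

To handle other sets, we show that

$$U_i=x_i+(w_i^u)^{-1/2}=\max\big(x_i+u^{-1/2},\,x_i+\sqrt{\delta_i}\big)$$

is nonincreasing in $i$. It suffices to consider $x_i+\sqrt{\delta_i}$ at an index with $\delta_{i+1}>\delta_i$. Such an $i$ is a contact point, so

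$$\delta_{i+1}\le V_{i+1}-V_i=\tfrac{i}{i+1}(\bar x_i-x_{i+1})^2,$$

and, for $i\ge2$,

$$\delta_i\ge V_i-V_{i-1}=\tfrac{i}{i-1}(\bar x_i-x_i)^2.$$

Hence $x_{i+1}+\sqrt{\delta_{i+1}}\le\bar x_i\le x_i+\sqrt{\delta_i}$. The last inequality is trivial for $i=1$.

At a fixed level $m$, including $i$ in $S$ changes the objective by $w_i^u(m-x_i)_+^2-1$. This has the sign of $m-U_i$. A minimizing pair $(S,m)$ has $m\le0<U_1$, and so

$$\{i:U_i>m\}\subseteq S\subseteq\{i:U_i\ge m\}.$$

Both outer sets are nonempty initial segments and are themselves minimizers. The claims for $S$ follow. ∎

**Lemma 4.** *For nonempty $S\subseteq[r]$, let $\gamma_S$ be continuous and nondecreasing on $[0,1]$, with $\gamma_S(0)=0$ and $\sum_S\gamma_S(s)=s$. Put $w_i=\sum_{S\ni i}\gamma_S/|S|$. Suppose that $\gamma_S$ is locally constant at every $s$ where $S$ does not minimize $J_S(w(s))$. Then $w(s)=w^{u(s)}$, where $u(s)$ solves $\sum_iw_i^{u(s)}=s$.*

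*Proof.* Suppose that the conclusion holds on $[0,s_0]$ with $s_0<1$, and put $a=a(u(s_0))$. By Lemma 3, only sets containing $[a]$ accumulate just after $s_0$.

For such $s>s_0$, the first $a$ coordinates of $w(s)$ therefore share a value $u'>u(s_0)$. The others satisfy $w_i(s)\ge1/\delta_i$. If $s$ is close to $s_0$, then $a(u')=a$ and $u'\notin\{1/\delta_i\}$. Thus $w(s)\ge w^{u'}$, with equality on $[a]$. For every $S\ne[a]$,

$$J_S(w(s))\ge J_S(w^{u'})>J_{[a]}(w^{u'})=J_{[a]}(w(s)).$$

Only $\gamma_{[a]}$ can grow, so the conclusion extends beyond $s_0$. Continuity completes the proof. ∎

### B.2 Proof of the Proposition

It suffices to consider a sequence of distributions in $\mathcal P_M$, with a fixed ordering of the groups, along which

$$(\theta_j-\theta_1)\sqrt{T/\log T}\to x_j\in[-\infty,0].$$

Call the groups $j\le r$ with finite $x_j$ *near*, and the others *far*. By (8), $r$ is eventually a contact point. Hence $Td_j/\log T\to\delta_j$ for near groups, and

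$$\nu_j/T\to1/\delta_j\quad(j\le r),\qquad \nu_j/T\to0\quad(j>r).\tag{9}$$

Work on the event of Lemma 2. Call a draw *typical* if the drawn set has $X_S\le4\omega_T\log T$. Each draw is atypical with conditional probability at most $2^kT^{-\omega_T}$, so only $o_P(T)$ draws are atypical. If $G_S(t)$ counts the draws of $S$, then uniformly for $t\le T$,

$$N_i(t)=\sum_{S\ni i}G_S(t)/|S|+o_P(T).\tag{10}$$

*Near groups are sampled early.* While a near group has $N_i<T^{1-3\omega_T}$, we have $N_i\Delta_i^2\le1$ for large $T$. By (6), some set containing $i$ then has $X_S\le1$. Thus $\pi_i\ge T^{-\omega_T}/(2k)$. The waiting-time bound and Markov's inequality show that, with probability tending to one, all near groups have $N_i\ge T^{1-3\omega_T}$ by time $t_0=\lceil T^{1-\omega_T}\rceil=o(T)$.

*Far groups receive $o_P(T)$ patients.* After $t_0$, suppose that a typical draw contains a group $j$ with $N_j\ge\sqrt T$. It must also contain group 1, since otherwise (6) gives $X_S\ge\frac12\log T$. By (10), it follows that $N_j(t)\le N_1(t)+o_P(T)$ uniformly in $t$.

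Fix $\eta>0$. If $j$ is far and $N_j\ge\eta T$, then (7) gives $D_S^2/\log T\to\infty$ for every $S\ni j$. No such draw is typical. Hence $N_j(T)=o_P(T)$, and $G_S(T)=o_P(T)$ whenever $S\not\subseteq[r]$.

*Passage to the limit.* For $S\subseteq[r]$, the minimizing level in (5) is at least $\theta_r$, so far groups contribute nothing. After $t_0$ we also have $O_S=\{|S|-1+o(1)\}\log T$. Therefore, uniformly for $t_0\le t\le T$,

$$B_S/\log T=J_S\big((N_i(t)/T)_{i\le r}\big)+o(1).$$

Place the trials on one probability space. Pass to a subsequence along which the error terms vanish almost surely and the exceptional events occur only finitely often. By the Arzelà–Ascoli theorem, the paths $s\mapsto G_S(\lfloor sT\rfloor)/T$ are relatively compact in the uniform norm.

Every limit satisfies the assumptions of Lemma 4, because a set that does not minimize $J_S(w(s))$ is atypical at all nearby times after $t_0$. Lemma 4 and (9) now give the Proposition. ∎

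## Appendix C: Proofs of Theorem 2 and the Corollary

Take a sequence of distributions as in Appendix B.2, with $T=n$.

For a near group with $\Delta_j>0$, we have $2\log(n\Delta_j)\le\{1+o(1)\}\log(1/d_j)$. By (8), $b_j\sim\nu_j$. For a far group, eventually

$$\log n/\Delta_j^2\le b_j\le2k\log n/\Delta_j^2.$$

In that case $b_j\to\infty$, $b_j=o(n)$ and $n_j^*=b_j$. For near groups, the Proposition and (9) therefore show that $N_j(n)/n$ and $n_j^*/n$ have the same positive limit.

It remains to treat a far group $j$. Write $\Delta=\Delta_j$ and $\ell=\log(n\Delta)$, so that eventually $\frac12\log n\le\ell\le\frac32\log n$. Fix $\eta\in(0,1)$. Apply the Proposition at the earlier time

$$T=\lceil2k(k+4)\eta^{-2}b_j\rceil=o(n).$$

Since $u_T\ge T/k\ge\nu_j$, it gives

$$N_j(T)=\nu_j+o_P(b_j),\qquad N_1(T)\ge(k+4)\eta^{-2}b_j,\tag{11}$$

the latter with probability tending to one. For times in $[T,n]$, we use Lemma 2 with horizon $n$.

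*Upper bound.* Let $S\ni j$ have minimizing level $m$. If $m<\theta_1-\eta\Delta$, then (11) gives $D_S^2\ge(k+4)\log n$, so $X_S\ge4\log n$.

Otherwise, group $j$ contributes at least $(1-\eta)^2N_j\Delta^2$ to (5). Removing $j$ from $S$ saves this contribution and lowers $O_S$ by at most $\log N_j$. If $S=\{j\}$, use $B_*\le0$ instead. In all cases,

$$X_S\ge\min\{4\log n,\ (1-\eta)^2N_j\Delta^2-\log N_j\}.$$

If $N_j\Delta^2\ge2\ell/(1-\eta)^4$, the second term is at least $2(1+\eta)\ell+2\log\Delta$ for large $n$. At such times,

$$n\pi_j\le n^{o(1)}\{n^{-1}+(n\Delta)^{-\eta}\Delta^{-2}\}=o(b_j).$$

These times contribute $o_P(b_j)$ allocations. Together with (11), this gives

$$N_j(n)\le(1-\eta)^{-4}b_j+o_P(b_j).$$

*Lower bound.* Pass to a subsequence on which $\log(\Delta^{-2})/\log n\to\beta\in[0,1]$. If $\beta=1$, then $2\ell\sim\log(\Delta^{-2})$. By (8), $b_j\sim\nu_j$, and (11) suffices.

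Let $\beta<1$. By (6), some minimizer of $B_S$ contains group 1. While $N_j\le2(1-\eta)\ell/\Delta^2$, we have $N_j\le N_1$. Adding $j$ to this minimizer, if necessary, and using (6) gives

$$\pi_j\ge n^{-o(1)}\min\{1,\sqrt{N_j}\,(n\Delta)^{-(1-\eta)}\}.$$

Sum the waiting-time bounds over these values of $N_j$. The total is at most

$$n^{o(1)}\{\Delta^{-2}+n(n\Delta)^{-\eta}\}=o(n).$$

Hence $N_j(n)\ge2(1-\eta)\ell/\Delta^2$ with probability tending to one. Combining this with (11) and letting $\eta\downarrow0$ proves Theorem 2. ∎

The Corollary follows by the argument of Anscombe (1952). Take any sequence in $\mathcal P_M$. By Theorem 2 and Kolmogorov's inequality, the sum of the first $N_i(n)$ errors differs from the sum of the first $\lfloor n_i^*\rfloor$ errors by $o_P(\sqrt{n_i^*})$. The latter sums are independent across groups and satisfy Lyapunov's condition. Kolmogorov's inequality for the squared errors gives $s_i^2/\operatorname{Var}(e_{i1})\to1$ in probability.

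Up to $o_P(1)$, the statistic is thus the inner product of a deterministic unit vector with an asymptotically standard normal vector. ∎

## Appendix D: Proofs of Theorems 3 and 1

Under the assumptions of Theorem 3, $1\in R$ and $|R|\ge2$. Every nonempty proper subset of $R$ has positive prior probability. Let $\kappa$ be the smallest nonzero difference between means, or $\kappa=1$ if there is none. We may assume $\epsilon<1$.

*Step 1: inferior groups receive $o_P(n)$ patients.* Use Lemma 2 with $T=n$. Suppose first that all groups in $R$ have at most $\log^2n$ patients. For $|S|\ge2$, let $N'$ be the second largest sample size in $S$, so that $O_S\le k\log N'$.

If $N'>\log^2n$, the two largest groups in $S$ are inferior and have distinct means. Then (7) gives $B_S\ge0$ for large $n$. It follows that $B_*\ge-2k\log\log n$, and so $\pi_1\ge n^{-o(1)}$.

With probability tending to one, some group in $R$ therefore exceeds $\log^2n$ patients by time $\sqrt n$. After that, (7) gives $\pi_l\le n^{-2+o(1)}$ for every inferior group with $N_l\ge\log^2n$. This proves the first claim of Theorem 3.

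Let $\rho_t$ be the total posterior probability at time $t$ of the sets $S\not\subseteq R$. Since $\rho_t\le k\sum_{l\notin R}\pi_l$, we also obtain

$$\sum_{t\le n}\rho_t=o_P(n).\tag{12}$$

*Step 2: all groups in $R$ reach a positive share early.* Choose the reference vector as follows. For $l\notin R$, set $\vartheta_l=\hat\theta_l$ if $|\hat\theta_l-\theta_l|\le\kappa$. Set every other coordinate to its true value. Then $D_S=0$ for all $S\subseteq R$.

By the strong law, the contribution of the inferior groups to $\zeta^2$ is bounded at all times by a finite random variable $Z$. This variable depends only on their error tables.

Apply (4) on the blocks $n2^{-l-1}<s\le n2^{-l}$. For a sufficiently large constant $\Gamma$, the following event has probability at least $3/4$ for every $n$:

$$Z\le\Gamma,\qquad \frac1s\Big(\sum_{l\le s}e_{il}\Big)^2\le\Gamma+\frac{\log(n/s)}{4k}\quad\text{for all }i\in R,\ s\le n.\tag{13}$$

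Indeed, the failure probabilities of the blocks sum to at most $\sum_{l\ge0}C(\Gamma+cl)^{-2}$.

Put $N_{\min}=\min_{i\in R}N_i$. On (13), Lemma 1 gives, for nonempty $S\subsetneq R$,

$$c\,(N_{\min}/n)^{1/4}\le W_Se^{-O_S/2}\le C.$$

Every such $S$ has $O_S\le O_R-\log N_{\min}$, whereas $O_{R\setminus\{l\}}\ge O_R-\log n$ for each $l\in R$. Since $p_R=0$, it follows that

$$\pi_i\ge c\,(1-\rho_t)(N_{\min}/n)^{3/4}\qquad(i\in R).$$

Apply the waiting-time bound to the smallest group in $R$. On (13), the expected number of times with $\rho_t\le1/2$ and $N_{\min}<\beta n$ is at most

$$C\sum_{s<\beta n}(n/s)^{3/4}\le C\beta^{1/4}n.$$

Put $t_0=\lfloor\epsilon n/4\rfloor$. By (12) and Markov's inequality, we can fix $\beta>0$ so that the following event $\mathcal E_0$ has probability at least $1/2$ for large $n$:

- $Z\le\Gamma$ and $N_{\min}(t_0)\ge\beta n$.
- At time $t_0$, each group in $R$ has error sum at most $\sqrt{(\Gamma+1)n}$ in absolute value.

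*Step 3: group $j$ can fall behind.* The errors in $R$ not yet observed at $t_0$ retain their original joint distribution. They are independent of the observed history and of the inferior groups' tables, and hence of $\mathcal E_0$. For a constant $h>0$, define an event $\mathcal E_1$ in terms of the partial sums of these unobserved errors:

- For $i\in R\setminus\{j\}$, they stay in $[-\sqrt n,\sqrt n]$ for $n$ steps.
- For group $j$, they stay in $[-2h\sqrt n,-h\sqrt n]$ from step $\epsilon n/4$ to step $n$.

Donsker's theorem gives $\liminf\Pr(\mathcal E_1)>0$ for every $h$.

On $\mathcal E_0\cap\mathcal E_1$, consider a time in $[t_0,n]$ with $N_j\ge\epsilon n/2$. For large $h$, and with constants not depending on $h$,

$$\hat\theta_j\le\theta_1-\frac{h-C}{\sqrt n},\qquad |\hat\theta_i-\theta_1|\le\frac C{\sqrt n}\quad(i\in R\setminus\{j\}).$$

Change the reference coordinate $\vartheta_j$ to $\hat\theta_j$, which is within one of $\theta_1$ for large $n$. Lemma 1 gives

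$$W_{R\setminus\{j\}}\ge c\,n^{(|R|-2)/2}.$$

For $j\in S\subsetneq R$, apply Lemma 1 and (7) with $\vartheta=\hat\theta$. This gives

$$W_S\le C\,n^{(|R|-2)/2}e^{-\beta(h-C)^2/4}.$$

For $h$ large enough, $\pi_j\le\epsilon/4+\rho_t$ at all these times. By (12), $N_j(n)\le3\epsilon n/4+o_P(n)$ on $\mathcal E_0\cap\mathcal E_1$. This proves Theorem 3. ∎

*Proof of Theorem 1.* Theorem 2 gives $1\Rightarrow3\Rightarrow2$. The Proposition gives $1\Rightarrow4$, because $\nu_j$ is nonincreasing in $j$.

Suppose that statement 1 fails, and take $\theta$ as in Theorem 3. Stability would force $n_j^*/n\to0$ for every $j\in R$. This contradicts $\sum_{j\in R}N_j/n\to1$, so statement 2 fails.

Also, with probability bounded away from zero, another group in $R$ receives at least $n/(4k)$ more patients than a given $j\in R$. Raise $\theta_j$ by $n^{-1/2}$, making it the unique best mean. The likelihood ratio for its first $n$ outcomes has second moment $e$. By Cauchy–Schwarz, an event of probability $p$ retains probability at least $p^2/e$. Hence statement 4 fails. ∎

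## Appendix E: Proof of Theorem 4

*Part (a).* Normalize $L_i(v)=\exp\{-N_i(v-\hat\theta_i)^2/2\}$ and put $I_i(m)=\int_{-\infty}^mfL_i$. The unnormalized posterior density of $(S,m)$ is

$$|S|\,q^{|S|-1}(1-q)^{k-|S|}\frac{f(m)}{F(m)}\prod_{i\in S}F(m)L_i(m)\prod_{l\notin S}I_l(m).\tag{14}$$

The singletons have total mass $(1-q)^{k-1}\prod_iI_i(\infty)$. We now draw the level $m$ together with $S$. Fix $0<\eta<\Delta_j/3$, put $x=\theta_1-\eta$, and call a draw *low* if $m<x$.

First consider allocations to $j$ from draws that are not low. Those made with $|\hat\theta_j-\theta_j|>\eta$ have bounded expected number. At most $s_0=2\log n/(\Delta_j-3\eta)^2$ are made with $N_j\le s_0$. At all other times, for $m\ge x$,

$$L_j(m)/I_j(x)\le C\sqrt{N_j}\,e^{-N_j(\Delta_j-2\eta)^2/2}\le C/n.$$

In (14), compare each $S\ni j$ with $S\setminus\{j\}$, and compare $S=\{j\}$ with the total singleton mass. This gives $\Pr(j\in S,\ m\ge x\mid y)\le C/n$. The expected number of these allocations is therefore at most $s_0+C$.

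It remains to show that the expected number of low draws is $o(\log n)$. We compare them with allocations to a best group, following the idea of Agrawal and Goyal (2017). Let $\hat\theta_{1,s}$ be the mean of the first $s$ outcomes in group 1, and put

$$\xi_s=\exp\{s(x-\hat\theta_{1,s})_+^2/2\}.$$

For $m<x$, we have $I_1(m)\le\xi_{N_1}F(m)L_1(m)$. Adding group 1 to $S$ in (14) thus shows that

$$\Pr(m<x\mid y)\le C\xi_{N_1}\pi_1.\tag{15}$$

Given the outcome table, the expected number of low draws while $N_1=s$ is at most $C\xi_s$. Direct integration gives

$$\mathrm E(\xi_s;\ \hat\theta_{1,s}<x)=\frac{e^{-s\eta^2/2}}{\eta\sqrt{2\pi s}},$$

and $\xi_s=1$ when $\hat\theta_{1,s}\ge x$. Summing over $s$, low draws made with $\hat\theta_1<\theta_1-\eta/2$ have bounded expected number.

Now fix a horizon $T$. Outside an event of probability at most $1/T$, all sample means satisfy $\hat\theta_i^2\le C\log T$ at all times. Since $f$ is normal, the singleton mass is then at least $T^{-C}$ up to time $T$. If $\hat\theta_1\ge\theta_1-\eta/2$, the unnormalized mass of $\{m<x\}$ is at most $e^{-N_1\eta^2/8}$. A low draw then has probability at most $1/T$ once $N_1>C_1\log T$, for a suitable constant $C_1$.

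For smaller $N_1$, use (15) with $\xi_{N_1}=1$. The expected number of low draws between a deterministic time $t_1$ and $T$ is therefore at most

$$C+C\log T\cdot\Pr\{N_1(t_1)\le C_1\log T\}.$$

Apply this to the periods before and after time $\lceil\log^2n\rceil$. The first contributes $O(\log\log n)$. The second contributes $o(\log n)$ by the Proposition.

Letting $\eta\downarrow0$ gives $\limsup\mathrm EN_j(n)/\log n\le2/\Delta_j^2$. Theorem 2 and Fatou's lemma give the matching lower bound.

*Part (b).* Take a sequence of means as in Appendix B.2, with $T=n$. A far group contributes at most $2k\log n/\Delta_j=o(\sqrt{n\log n})$ to $\Lambda_n^*$. In the notation of Appendix B.1,

$$\frac{\Lambda_n^*}{\sqrt{n\log n}}\to\sum_{i\le r}|x_i|w_i^u=\int_0^ua(v)\,|\bar x_{a(v)}|\,dv,$$

where $\int_0^ua(v)\,dv=\sum_iw_i^u=1$.

Since $x_1=0$, Cauchy–Schwarz gives $\bar x_a^2\le V_a(a-1)/a$. Thus $a|\bar x_a|\le\sqrt{KaV_a}$. Each $a(v)$ is a contact point, so

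$$\int_0^uV_{a(v)}\,dv=\sum_i\delta_iw_i^u\le K.$$

A second application of Cauchy–Schwarz bounds the limit by $\sqrt{K\cdot1\cdot K}=K$.

For $x_2=\dots=x_k=-k$, the sequence $V_j=k^2(j-1)/j$ is concave. Hence $\delta_2=\dots=\delta_k=k$ and all $w_i^u=1/k$. The limit then equals $K$. ∎

For comparison, Chen and Lu (2026) show that worst-case expected loss of order $\sqrt n$ forces sample size fluctuations of order $n$. We do not claim that the rate or constant in part (b) is optimal among stable designs.
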